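\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}

\title{A Sharp $\ln N$ Gap to the Cut-Set Bound in Degraded Half-Duplex
Networks with Noncoherent Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one relay, the capacity of the physically degraded half-duplex relay
channel equals the cut-set bound. We determine how much of this survives in
networks of $N$ nodes made of physically degraded memoryless components, with
one source, one destination, any topology and a deterministic
listen-transmit schedule. Suppose that the relays are noncoherent, meaning
that correlating their inputs does not raise the cut-set bound. This is
automatic if no component has two transmitting relays. Then decoding within
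each component and routing the decoded bits achieves the cut-set bound to
within a factor $(1+o(1))\ln N$. No coding scheme has a better guarantee, even
in the leading constant: in some such networks the Shannon capacity is below
the cut-set bound by a factor $(1-o(1))\ln N$, and neither random schedules
nor full-duplex relays reduce this factor. In others, routing falls short of
capacity by the same factor. For the one-relay channel the worst loss of
routing is exactly $4/3$, which corrects a claim that there is no loss. For
degraded scalar Gaussian broadcast components the worst ratio of cut-set
bound to capacity is $\Theta(\log N)$. With coherent relays the ratio can be
linear in $N$.
\end{abstract}

\section{Introduction}
Physical degradedness is the classical condition under which relaying meets
the cut-set bound. Cover and El Gamal \cite{CEG} proved this for one
full-duplex relay. Their result extends to any number of full-duplex relays
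whose outputs are degraded along a single chain \cite{Aref,XK}.
Vijayakumaran, Wong and Lok \cite{VWL} proved it for one half-duplex relay.
Their channel alternates between a degraded broadcast (BC) component and a
multiple access (MA) component, under either a deterministic schedule or a
message-dependent one as in \cite{Kramer}. For deterministic schedules they
also proposed a flow-oriented method, which codes separately on each component
and routes the decoded bits. This raises two questions about larger networks.
Does degradedness still bring the capacity close to the cut-set bound? How
much is lost by only managing flows?

The full-duplex argument does not apply, because a strong relay misses what
weaker relays hear while it transmits. The cut-set bound is indeed loose for
the diamond channel of Kang and Ulukus \cite{KU}, whose BC stage is degraded.
Other improvements of the bound for small networks include \cite{WO,LO,GLL}.
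For large networks, the known approximations concern particular channel laws.
Gaussian networks meet the bound within an additive gap that grows with $N$,
and within a factor quadratic in the node degree \cite{ADT}. The closest work
on flows is that of Kannan and Viswanath \cite{KV}. They route over components
whose own rate regions are close to their cut-set regions, such as Gaussian
components with a power penalty and erasure components with feedback; see also
\cite{CO}. General degraded components do not have this property.

In this paper, we answer both questions in the worst case over channel laws
and topologies. Let $F$ be the rate of the flow-oriented method, $C$ the
capacity and $U$ the cut-set bound, all for deterministic schedules. For every
physically degraded network of $N$ nodes with noncoherent relays, we show that
\begin{equation}
F\le C\le U\le(1+o(1))\,F\ln N .
\label{eq:main}
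\end{equation}
Either of the ratios $U/C$ and $C/F$ can take up the whole factor $\ln N$. The
statement about $U/C$ is a converse over all codes, and is the main part of
the work (Theorem~\ref{th:conv}). The last inequality in (\ref{eq:main}) is
Theorem~\ref{th:ach}, and the statement about $C/F$ is Theorem~\ref{th:flow}.
Theorems~\ref{th:coh} and~\ref{th:gauss} treat coherent relays and Gaussian
components.

Several ingredients are borrowed. Lemma~\ref{lem:rh} adapts the reverse
hypercontractivity argument of Liu and \"Ozg\"ur \cite{LO}, and our use of
fictitious receivers is in the spirit of \cite{GN}. Successive decoding and
the thresholding of dual potentials are standard. The scheme in
Section~\ref{sec:flow} is mutual information accumulation \cite{DLMY}.

\section{A Model for Degraded Half-Duplex Networks}

\subsection{Components and modes}
The node set $V$ has $N\ge3$ elements. They are a source $s$ that never
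receives, a destination $d$ that never transmits, and $N-2$ relays. A
\emph{component} $e$ is a discrete memoryless channel from a set $A_e$ of
transmitters to a disjoint set $B_e$ of receivers. We assume throughout that
each component is \emph{physically degraded}. That is, its receivers can be
listed from strongest to weakest so that
\[
X_{A_e}\to Y_{v_1}\to Y_{v_2}\to\cdots\to Y_{v_k}
\]
is a Markov chain for every input law. The order may differ between
components. Degraded BC channels and all MA channels are special cases. A
\emph{link} is a component with one transmitter and one receiver.

A \emph{mode} is a set of components that may be active together. The
half-duplex constraint is that no node both transmits and receives in a mode.
Distinct components have separate inputs, separate outputs and independent
noise. A network is given by a finite list of modes. The channel of \cite{VWL}
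has $N=3$ and two modes with one component each.

A code of length $n$ fixes the mode of each slot in advance. The inputs of the
source depend on a uniform message, and those of a relay depend on its past
outputs. The capacity $C$ is the supremum of the rates at which $d$ can decode
with vanishing error probability. Information is in nats unless stated
otherwise.

We write $C_{\rm FD}\ge C$ for the capacity when all components are active in
all slots. This full-duplex capacity also bounds half-duplex codes with random
schedules, modeled as in \cite{VWL}: a listening node sends a fixed quiet
symbol of its input alphabet, and the outputs of a transmitting node are
erased.

\subsection{The cut-set bound and the flow rate}
A \emph{configuration} $c$ is a mode together with an input law for each of
its components. A \emph{cut} is a set $\Omega\subset V$ that contains $s$ but
not $d$. Put
\[
\rho_c(\Omega)=\sum_{e\in c}
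I(X_{A_e\cap\Omega};Y_{B_e\setminus\Omega}\mid X_{A_e\setminus\Omega}),
\qquad
U=\sup_\mu\min_\Omega \E_\mu\,\rho_c(\Omega),
\]
where $\mu$ ranges over finitely supported distributions on configurations.
The cut-set bound \cite{EK} states that $C\le U$.

Let $U_0$ be the same supremum over input laws under which the relays in each
component are mutually independent. The input of the source may still depend
on theirs. We call the relays \emph{noncoherent} if $U=U_0$. This holds
whenever each component has at most one relay among its transmitters, and so
it holds in \cite{VWL}.

The flow-oriented method uses each component to carry independent messages
from its transmitters to its receivers. A receiver decodes from the output of
that component alone. As in \cite{VWL}, the codeword of the source may depend
on the messages of the relays, since these consist of its own bits. A choice
of time fractions and component codes gives a bit pipe of some rate $r_{uv}$
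from each node $u$ to each node $v$. Let $F$ be the supremum of the maximum
$s$--$d$ flow over all such choices. Pipelining along the paths of the flow,
one hop per block, shows that $F\le C$.

\section{Outer Bound on the Capacity}
\label{sec:outer}
The cut-set bound credits a weak receiver with its full mutual information,
whether or not it can decode anything. We construct components for which
undecoded information is too expensive to forward. Such a component is worth
no more than time division among its receivers. We then place it in a network
where the cut-set bound counts it about $\ln N$ times.

\subsection{Two families of components}
Let $X$ be the input to $n$ channel uses. We define an output $Y_b$ of
\emph{strength} $b>0$, and a constant $\gamma$, for two families.
\begin{itemize}
\item \emph{List channels} ($\gamma=1$). Here $X\in\{1,\dots,q\}^n$ and $Y_b$
is a binary $n\times q$ array. The entries $(\tau,X_\tau)$ equal $1$. The
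other entries form the noise $Z$, and are independent Bernoulli$(e^{-b})$.
Each row thus marks a random list that contains the input symbol.
\item \emph{Gaussian channels} ($\gamma=1/2$), needed only in
Section~\ref{sec:last}. Here $\E\|X\|^2\le n$ and $Y_b=X+b^{-1/2}Z$, where $Z$
is standard Gaussian in $\mathbb{R}^n$.
\end{itemize}
Both families have the following properties.
\begin{enumerate}
\item A weaker output can be generated from a stronger one without knowing
$X$, by changing zeros to ones at random or by adding noise. Outputs of
decreasing strength thus define a physically degraded BC component.
\item Conditionally independent outputs of strengths $b$ and $h$ have a
sufficient statistic that is an output of strength $b+h$. It is their
entrywise product or their weighted average, respectively.
\item $I(X;Y_b)\le\gamma nb$. For list channels this holds because $p(y|x)$
has divergence $nb$ from the law with all entries independent
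Bernoulli$(e^{-b})$.
\end{enumerate}
A prime will mark an output with fresh noise, which given $X$ is independent
of all other variables. Let $\phi(b)=I(X;Y_b)$ and $\phi(0)=0$. By Property~2,
\[
\phi(b+h)-\phi(b)=I(X;Y'_h|Y_b)=\phi(h)-I(Y'_h;Y_b).
\]
This is nonnegative, and by Property~1 it is nonincreasing in $b$. So $\phi$
is concave, and for every law of $X$,
\begin{equation}
I(X;Y_b)/b\ \text{ is nonincreasing in } b.
\label{eq:concave}
\end{equation}

The first lemma gives the time-division constraint up to an error term. The
second bounds the error term.

\begin{lemma}\label{lem:tel}
Let $0=\Delta_0<\Delta_1<\dots<\Delta_k$, $b>0$ and $b_j=b/\Delta_j$. For any
random variables $T_1,\dots,T_k$ with $I(X;T_j)<\infty$,
\[
\sum_{j=1}^k(\Delta_j-\Delta_{j-1})I(X;T_j)
\le\gamma nb+\sum_{j=1}^k\Delta_j\,I(X;T_j|Y'_{b_j}).
\]
\end{lemma}
\begin{proof}
Apply (\ref{eq:concave}) to the conditional laws of $X$ given $T_j$. This
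gives
\[
\Delta_j I(X;Y'_{b_j}|T_j)\ge\Delta_{j-1}I(X;Y'_{b_{j-1}}|T_j),
\]
where any term multiplied by $\Delta_0$ is read as zero. Expand both sides
using $I(X;Y'|T)=I(X;Y')+I(X;T|Y')-I(X;T)$, and drop the nonnegative middle
term on the right. The result is
\[
(\Delta_j-\Delta_{j-1})I(X;T_j)\le
\Delta_j\phi(b_j)-\Delta_{j-1}\phi(b_{j-1})+\Delta_jI(X;T_j|Y'_{b_j}).
\]
The sum over $j$ telescopes, and $\Delta_k\phi(b_k)\le\gamma nb$ by
Property~3.
\end{proof}

\begin{lemma}\label{lem:rh}
Let $X\to Y_a\to T$ be a Markov chain, where $T$ has a conditional pmf or
density $p(t|y)$. For $0<\beta<1$,
\begin{align*}
I(X;T|Y'_a)&\le\frac{\beta}{1-\beta}I(Y_a;T)+n\ln\frac1\beta
&&\text{for list channels,}\\
I(X;T|Y'_{a/\beta})&\le\frac{\beta}{1-\beta}I(Y_a;T)
&&\text{for Gaussian channels.}
\end{align*}
\end{lemma}
For discrete $T$, the Gaussian inequality with $H(T|X)$ in place of $I(Y_a;T)$
is \cite[eq.~(59)]{LO}. In the list inequality it is essential that the
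additive term does not grow with $q$ or $a$.

\begin{proof}
Define an operator $K$ on functions of the noise by $Kg(z)=\E g(\tilde Z)$. In
the list case, $\tilde Z$ keeps each entry of $z$ independently with
probability $\beta$ and otherwise redraws it from Bernoulli$(e^{-a})$. In the
Gaussian case, $\tilde Z=\sqrt\beta z+\sqrt{1-\beta}\,Z''$ with $Z''$ standard
Gaussian. Reverse hypercontractivity states that, in every dimension and for
all $g\ge0$,
\begin{equation}
\E\ln Kg(Z)\ge\frac1{1-\beta}\ln\E\,[g(Z)^{1-\beta}].
\label{eq:rh}
\end{equation}
The two cases are \cite[Cor.~1.11]{MOS} and \cite{Borell}, with norm
indices $0$ and $1-\beta$; see also \cite[Lemmas 2 and 3]{LO}.

Let $Y'$ be the primed output in the statement, and let $Z'$ be its noise.
Form $\tilde Y$ from $Y'$ without using $X$, as follows. In the list case,
apply the above redrawing to all $nq$ entries. In the Gaussian case, add noise
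of variance $(1-\beta)/a$. Put $Q(t|y')=\E[p(t|\tilde Y)\mid Y'=y']$. Since
$T\to X\to Y'$ is a Markov chain and divergence is nonnegative,
\begin{equation}
I(X;T|Y')\le\E\ln\frac{p(T|X)}{Q(T|Y')}.
\label{eq:var}
\end{equation}
Fix $x$ and $t$ with $p(t|x)>0$. Let $g(z)=p(t|y)/p(t|x)$, where $y$ is the
output of strength $a$ with input $x$ and noise $z$. Then $\E g(Z)=1$. In the
Gaussian case, $Q(t|Y')=p(t|x)Kg(Z')$. In the list case, the $n$ entries
$(\tau,x_\tau)$ are all kept with probability $\beta^n$, so
$Q(t|Y')\ge\beta^np(t|x)Kg(Z')$. By (\ref{eq:rh}), and by Jensen's inequality
for the probability measure with density $g$,
\[
-\E\ln Kg\le-\frac1{1-\beta}\ln\E[g\cdot g^{-\beta}]
\le\frac\beta{1-\beta}\E[g\ln g].
\]
The average of $\E[g\ln g]$ over $(x,t)$ is $I(Y_a;T|X)$, which is at most
$I(Y_a;T)$. Substitution in (\ref{eq:var}) proves both claims.
\end{proof}

\subsection{The ladder network}
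Fix $a>0$ and integers $0=\Delta_0<\Delta_1<\dots<\Delta_k=D\le L$. The
\emph{ladder} has relays called \emph{hubs}, numbered $1,\dots,L$, and relays
called \emph{listeners}, labeled $(i,j)$ for $1\le i\le L$ and $1\le j\le k$.
\begin{itemize}
\item The source has a link to each of the hubs $1,\dots,D$.
\item Hub $i$ feeds a degraded BC component, whose output at listener $(i,j)$
has strength $a/\Delta_j$.
\item Listener $(i,j)$ has a \emph{connection} to hub $i+\Delta_j$, or to $d$
if $i+\Delta_j>L$.
\end{itemize}
Weaker listeners therefore reach farther. In this section a connection is a
link. In Section~\ref{sec:last} it is an acyclic network with its own internal
nodes and noise. The next two lemmas cover both cases.

\begin{lemma}\label{lem:cut}
Give each component an input law and a weight, such as the fraction of time it
is active, and count all mutual informations with these weights. Let
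$f_1,\dots,f_k\ge0$. Suppose that the mutual information from hub $i$ to
listener $(i,j)$ is at least $f_j+\dots+f_k$, that every cut of the connection
from $(i,j)$ has value at least $f_j$, and that each source link has value at
least $f_1+\dots+f_k$. Then every cut of the ladder has value at least
$\sum_jf_j\Delta_j$.
\end{lemma}
\begin{proof}
Send a flow $f_j$ from each hub $i$ through listener $(i,j)$ and its
connection. The outflow of hub $i$ exceeds its inflow by
$\sum_{j:\Delta_j\ge i}f_j$, which is zero for $i>D$. Let the source supply
this amount. The resulting $s$--$d$ flow has value $\sum_jf_j\Delta_j$. By
hypothesis, each BC component, connection and source link contributes to a cut
$\Omega$ at least the flow that it carries out of $\Omega$.
\end{proof}

Now consider any code, half-duplex or full-duplex. Let $W$ be the random
variable held by the source, $X_i$ the input sequence of hub $i$, and $Y^d$
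everything that $d$ receives. Let $T_{ij}$ be everything delivered by the
connections from listeners $(i,j),\dots,(i,k)$. By physical degradedness,
$T_{ij}$ depends on $X_i$ only through the output at listener $(i,j)$. So
Lemma~\ref{lem:rh} applies to it with strength $a/\Delta_j$.

\begin{lemma}\label{lem:avg}
$\displaystyle (L-D+1)\,I(W;Y^d)\le
\sum_{i=1}^L\sum_{j=1}^k(\Delta_j-\Delta_{j-1})I(X_i;T_{ij})$.
\end{lemma}
\begin{proof}
Call the BC component of hub $i$, together with the $k$ connections after it,
stage $i$. Fix $\theta\in\{D,\dots,L\}$. For $i\le\theta$, put
$T_i^\theta=T_{ij}$ if $\Delta_{j-1}\le\theta-i<\Delta_j$, and let
$T_i^\theta$ be constant if $\theta-i\ge D$. This is what stage $i$ delivers
beyond hub $\theta$. Hence $Y^d$ is a function of
$T_1^\theta,\dots,T_\theta^\theta$ and of the independent noise of later
stages. Also, $T_i^\theta$ is a function of $X_i$ and the noise of stage $i$,
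and that noise is independent of $(W,X_i,T_1^\theta,\dots,T_{i-1}^\theta)$.
Therefore
\[
I(W;Y^d)\le\sum_{i\le\theta}I(W,T_1^\theta,\dots,T_{i-1}^\theta;T_i^\theta)
\le\sum_{i\le\theta}I(X_i;T_i^\theta).
\]
Sum over $\theta$. Each $T_{ij}$ occurs at most $\Delta_j-\Delta_{j-1}$ times.
\end{proof}

\subsection{Specialization to list channels}
\begin{theorem}\label{th:conv}
As $N\to\infty$, there are physically degraded networks of $N$ nodes, with two
modes and one transmitter per component, such that
\[
U/C\ge U/C_{\rm FD}\ge(1-o(1))\ln N .
\]
The bound $U/C\ge(1-o(1))\ln N$ is also attained with one transmitter per
component and one component per mode.
\end{theorem}
\begin{proof}
Take a ladder of list channels with $a=\ln q$. Let all source links and
connections be noiseless links with $\lceil e^{a^2}\rceil$ symbols. We first
fix $L$ and the $\Delta_j$, and let $q\to\infty$. The constants in $O(\cdot)$
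depend only on the fixed parameters.

Suppose that hub $i$ is active in $n_i\le n$ slots. We have
$H(T_{ij})\le kn(a^2+1)$. Lemma~\ref{lem:rh} with $\beta=a^{-2}$ then gives
$I(X_i;T_{ij}|Y'_{a/\Delta_j})=O(n\ln a)$. By Lemma~\ref{lem:avg}, and by
Lemma~\ref{lem:tel} with $b=a$ and length $n_i$,
\begin{equation}
(L-D+1)\,I(W;Y^d)\le a\sum_in_i+O(n\ln a).
\label{eq:listconv}
\end{equation}

To bound $U$ from below, use uniform inputs. The input is then uniform on the
received list. So the mutual information per use at listener $(i,j)$ satisfies
\[
a\ge c_j\ge\ln q-\ln(1+qe^{-a/\Delta_j})\ge a/\Delta_j-\ln2 .
\]
Let each link be active for a fraction $1/a$ of the time, which gives it value
at least $a$. Let each BC component be active for a fraction $\lambda$.
Lemma~\ref{lem:cut} with $f_j=\lambda(c_j-c_{j+1})$ and $c_{k+1}=0$ gives
\[
U\ge\lambda\sum_jc_j(\Delta_j-\Delta_{j-1})\ge\lambda(a\sigma-D\ln2),
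\qquad
\sigma=\sum_{j=1}^k\Big(1-\frac{\Delta_{j-1}}{\Delta_j}\Big).
\]

For the first claim, put all BC components in one mode and all links in the
other. Then we can take $\lambda=1-1/a$, while $\sum_in_i\le Ln$ even in
full-duplex operation. For the second claim, give each component its own mode.
Then we can take $\lambda=(1-O(1/a))/L$, while $\sum_in_i\le n$. By
(\ref{eq:listconv}) and Fano's inequality, in both cases the ratio in question
has lower limit at least $\sigma(L-D+1)/L$ as $q\to\infty$.

Finally, fix $\epsilon>0$ and take $\Delta_1=1$,
$\Delta_{j+1}=\lceil(1+\epsilon)\Delta_j\rceil$ and $L=kD$. Then
$\sigma\ge k\epsilon/(1+\epsilon)$ and $D\le ke^{\epsilon k}$. The ladder has
$2+(k+1)L\le4k^3e^{\epsilon k}$ nodes. Choose the largest $k$ with
$4k^3e^{\epsilon k}\le N$, and add isolated nodes. Then
$\epsilon k=(1-o(1))\ln N$, so for large enough $q$ the ratio is at least
$(1-o(1))\ln N/(1+\epsilon)$. Since $\epsilon$ is arbitrary, the theorem
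follows.
\end{proof}

A ratio approaching $4/3$ occurs already with two relays and one component per
mode. Let the source reach relays 1 and 2 through a list BC component with
strengths $a=\ln q$ and $a/2$. Let the relays reach $d$ over noiseless links
with $q$ and $\lceil e^{a^2}\rceil$ symbols, respectively. Give a fraction
$1/a$ of the time to the second link. Split the rest in the ratio $2:1$
between the BC component and the first link. Checking the four cuts gives
$U\ge(2/3-o(1))a$.

Now let a code use the BC component $n_0$ times and the first link $n_1$
times. Let $T_1$ be the content of both links and $T_2$ that of the second.
Then $I(W;Y^d)$ is at most $I(X;T_1)$, and also at most $I(X;T_2)+an_1$.
Lemmas~\ref{lem:tel} and~\ref{lem:rh} with $\Delta_j=j$ give
$I(X;T_1)+I(X;T_2)\le an_0+O(n\ln a)$. Hence $C\le(1/2+o(1))a$.

\section{Achievability}
In the ladder, a hub must choose the distance over which to send its
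information. We show that in a general network it suffices to let all
transmitters use the same distance at the same time, with distance measured
by the potentials dual to the maximum flow. A common distance also makes it
possible to cancel interference inside a component.

\subsection{Code construction for one component}
\begin{lemma}\label{lem:sd}
Number the transmitters of a component $1,\dots,m$, with the source last if it
is present. Fix an input law under which the relays are independent. Assign
receivers $v(1),\dots,v(m)$ of nondecreasing strength in the degradation
order, allowing a weakest dummy receiver with constant output. Then, for all
$i$ simultaneously, the flow-oriented method can provide a pipe from
transmitter $i$ to $v(i)$ with rate arbitrarily close to
\[
r_i=I(X_i;Y_{v(i)}\mid X_1,\dots,X_{i-1}).
\]
\end{lemma}
\begin{proof}
Draw the codebook of each relay i.i.d.\ from its marginal law. If the source
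is present, draw its codebook from the conditional law, separately for each
tuple of relay codewords. A transmitter with $r_i=0$ has a single codeword.
Receiver $v(i)$ decodes messages $1,\dots,i$ in turn by joint typicality. By
the packing lemma \cite{EK}, step $h$ succeeds at any rate below
$I(X_h;Y_{v(i)}|X_1,\dots,X_{h-1})$. This is at least $r_h$, because $v(i)$ is
at least as strong as $v(h)$.
\end{proof}

\subsection{Choice of flows}
\begin{theorem}\label{th:ach}
Every physically degraded network of $N$ nodes satisfies $U_0\le\Lambda_NF$,
where
\[
\Lambda_N=\min_{0<\delta<1/N}\frac{\ln(1/\delta)}{1-N\delta}
\le\ln N+\ln\ln N+O(1).
\]
In particular, (\ref{eq:main}) holds if the relays are noncoherent.
\end{theorem}
\begin{proof}
Fix a distribution $\mu$ allowed in the definition of $U_0$, and share time
among configurations according to $\mu$. Running a code of Lemma~\ref{lem:sd}
in each component of each configuration gives one of finitely many rate
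vectors $(r_{uv})$. Let $\mathcal R$ be their convex hull. All its points are
achievable by further time sharing.

Consider potentials $\pi\in[0,1]^V$ with $\pi_s=1$ and $\pi_d=0$, and put
$\Omega_\theta=\{u:\pi_u>\theta\}$ for $0\le\theta<1$. The sum
$\sum_{u,v}r_{uv}(\pi_u-\pi_v)^+$ is the average over $\theta$ of the total
rate of the pipes that leave $\Omega_\theta$. By the max-flow min-cut theorem,
its minimum over $\pi$ is the maximum flow. The sum is linear in $r$ and
convex in $\pi$. So the minimax theorem gives a single $\pi$ such that
\begin{equation}
\sum_{u,v}r_{uv}(\pi_u-\pi_v)^+\le F\qquad\text{for all }r\in\mathcal R.
\label{eq:dual}
\end{equation}

In each component, number the transmitters by nondecreasing potential, with
the source last. For real $\theta$, let $w(\theta)$ be the strongest receiver
of the component with potential at most $\theta$, or the dummy receiver if
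there is none. Define
\[
g_i(\theta)=I(X_i;Y_{w(\theta)}\mid X_1,\dots,X_{i-1}),
\]
where the dependence on the configuration and component is suppressed. By
degradedness and the chain rule,
\begin{equation}
\rho_c(\Omega_\theta)=\sum_{e\in c}\ \sum_{i\in A_e:\,\pi_i>\theta}g_i(\theta).
\label{eq:chain}
\end{equation}

Fix a distance $x>0$, and assign to transmitter $i$ the receiver $w(\pi_i-x)$.
Its strength is nondecreasing in $i$. Lemma~\ref{lem:sd} therefore provides
pipes of rates $g_i(\pi_i-x)$, and each of them lowers the potential by at
least $x$. By (\ref{eq:dual}),
\begin{equation}
G(x):=\E_\mu\sum_{e\in c}\sum_{i\in A_e}g_i(\pi_i-x)\le\frac Fx .
\label{eq:G}
\end{equation}

Let $\Gamma$ be $[0,1)$ with the intervals $(\pi_u-\delta,\pi_u)$, $u\in V$,
removed. Its length is at least $1-N\delta$. If $\theta\in\Gamma$ and
$\pi_i>\theta$, then $\delta\le\pi_i-\theta\le1$. Integrate (\ref{eq:chain})
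over $\Gamma$, substitute $x=\pi_i-\theta$ in each term, and use (\ref{eq:G}):
\[
(1-N\delta)\min_\Omega\E_\mu\rho_c(\Omega)
\le\int_\Gamma\E_\mu\rho_c(\Omega_\theta)\,d\theta
\le\int_\delta^1G(x)\,dx\le F\ln\frac1\delta .
\]
Now take the supremum over $\mu$. The estimate of $\Lambda_N$ comes from
$\delta=1/(N\ln N)$.
\end{proof}

This matches Theorem~\ref{th:conv}. Over physically degraded networks of $N$
nodes with noncoherent relays, the supremum of $U/C$ is thus $(1+o(1))\ln N$.
In the networks of Theorem~\ref{th:conv}, the flow-oriented method achieves a
fraction $1-o(1)$ of capacity.

\section{Flow Management vs.\ Decode-Forward}
\label{sec:flow}
It is stated in \cite{VWL} that the flow-oriented method achieves capacity
with one relay. The argument takes the pair
$(I(X_1;Y),\,I(X_1;Y_1)-I(X_1;Y))$ to be achievable on the BC component, where
$X_1$ is the source input and $Y$ and $Y_1$ are the outputs at the destination
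and relay. In general this pair lies outside the capacity region of that
component. The capacity formula of \cite{VWL} is not affected, but the loss
from using flows is as follows.

\begin{theorem}\label{th:flow}
For the degraded half-duplex relay channel of \cite{VWL} with a deterministic
schedule, $F\ge\frac34C$, and equality can hold. Over physically degraded
networks of $N$ nodes with noncoherent relays, the supremum of $C/F$ is
$(1+o(1))\ln N$.
\end{theorem}
\begin{proof}
For one relay with input $X_2$, take an optimal listening fraction $\alpha$
and optimal input laws. Put $A=\alpha I(X_1;Y_1)$ and $B=\alpha I(X_1;Y)$ in
the BC mode. Put $P=(1-\alpha)I(X_2;Y)$ and $Q=(1-\alpha)I(X_1;Y|X_2)$ in the
MA mode. By \cite{VWL}, $C=Q+B+f$ with $f=\min\{A-B,P\}$. Lemma~\ref{lem:sd}
gives pipes to $d$ of rate $P$ from the relay and rate $Q$ from the source.
If $A=0$, this achieves $C$. Otherwise, give a fraction $f/A$ of the BC time
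to the relay and the rest to the destination. Then
\[
F\ge Q+f+B(1-f/A)=C-Bf/A .
\]
Since $B+f\le A$, we have $Bf/A\le(B+f)^2/(4A)\le C/4$.

For the examples, we count in bits. Take nodes $s=0,1,\dots,N-1=d$. In mode
$i$, node $i$ broadcasts one bit. Node $j>i$ receives it with probability
$1/(j-i)$ and otherwise sees an erasure. Let the erasures be nested, so that
the component is physically degraded. In the capacity region of a degraded BC
channel \cite{EK}, $r_{ij}\le I(V_j;Y_j|V_{j+1})$ for some Markov chain
$V_N\to\dots\to V_{i+1}=X$ with $V_N$ constant. For erasure channels this
bound equals $I(V_j;X|V_{j+1})/(j-i)$, so $\sum_j(j-i)r_{ij}\le H(X)\le1$.
Each routed bit must cover the distance $N-1$. Hence $F\le1/(N-1)$.

For $N=3$, this is a channel of \cite{VWL} whose MA component has $Y=X_2$. Its
capacity is $\max_\alpha\min\{\alpha,1-\alpha/2\}=2/3$, while $F\le1/2$.

For general $N$, let $\eta_i=1+\frac12+\dots+\frac1i$, and take a message of
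$(1-\epsilon)n$ bits. Each node $i$ in turn decodes it and sends an
independently drawn codeword for it, of length $\lceil n/\eta_{i+1}\rceil$.
Node $j$ decodes from all earlier transmissions jointly. It succeeds with
probability tending to one, because their total mutual information is at least
\[
\sum_{i<j}\frac n{\eta_{i+1}(j-i)}\ge\frac n{\eta_j}\sum_{i<j}\frac1{j-i}=n .
\]
So $C\ge(\sum_{i=1}^{N-1}1/\eta_i)^{-1}=(1-o(1))(\ln N)/N$, and
$C/F\ge(1-o(1))\ln N$. Theorem~\ref{th:ach} gives the matching upper bound.
\end{proof}

\section{Coherent Relays and the Gaussian Case}
\label{sec:last}
The assumption of noncoherent relays cannot be dropped from (\ref{eq:main}).

\begin{theorem}\label{th:coh}
Over all physically degraded networks of $N$ nodes with one component per
mode, the supremum of $U/C$ lies between $N/4$ and $N-1$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of nodes that know the message, initially $\{s\}$.
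While $d\notin\Omega$, some configuration has $\rho_c(\Omega)\ge U-\epsilon$.
In its only component, fix the inputs outside $\Omega$ at their best values.
Acting as one transmitter, the nodes of $\Omega$ can then send the message to
the strongest receiver outside $\Omega$ at any rate below $U-\epsilon$. At
most $N-1$ such phases reach $d$, so $C\ge U/(N-1)$.

For the example, put $M=N-2$, $h=\lceil M/2\rceil$ and $a=\ln q$. The source
has a noiseless $q$-ary link to each relay. Each set $A$ of $h$ relays has an
MA component to $d$, with input alphabets of size $\lceil e^{a^2}\rceil$. Its
output is the common input if all inputs agree, and an erasure otherwise. Give
each MA component a fraction $1/a$ of the time, with equal uniform inputs, and
share the rest equally among the links. A cut that contains $h$ relays has
value at least $a$. Any other cut is crossed by at least $M-h+1$ links. So
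$U\ge(1-o(1))a(M-h+1)/M$ as $q\to\infty$.

For any code, let $J$ be the erasure pattern at $d$, and let $Y^A$ be the
output sequence of component $A$. Given $J$, each $Y^A$ is a function of the
data $Z_v$ received by any one relay $v\in A$. Each $A$ has $h$ members, so
Shearer's inequality gives
\[
h\,H(Y^d|J)\le\sum_vH\big((Y^A)_{A\ni v}\mid J\big)\le\sum_vH(Z_v)\le na .
\]
As $H(J)\le n\ln2$, we get $C\le a/h+\ln2$. The lower limit of $U/C$ is
therefore at least $h(M-h+1)/M\ge N/4$.
\end{proof}

The list channels in Theorem~\ref{th:conv} have very large alphabets, but the
order of the gap does not depend on this. Call a network \emph{Gaussian} if
each component is a physically degraded scalar Gaussian BC channel, possibly
with a single receiver, whose input satisfies $\E\|X\|^2\le n$. The
distribution $\mu$ in the definition of $U$ must then meet these constraints
on average.

For Gaussian components, a small $\beta$ in Lemma~\ref{lem:rh} is paid for by
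a large $b$ in Lemma~\ref{lem:tel}. We therefore keep $\beta$ fixed and make
the true capacity of the connections small, by building them from ladders.

\begin{theorem}\label{th:gauss}
Over physically degraded Gaussian networks of $N$ nodes, as just defined, the
supremum of $U/C$ lies between $2^{-13}\log_2N$ and $\Lambda_N$. The lower
bound also holds for $U/C_{\rm FD}$.
\end{theorem}
\begin{proof}
Each component has one transmitter, so $U=U_0$. The codes in
Theorem~\ref{th:ach} use the input laws and time fractions of $\mu$, so they
meet the power constraints. This gives the upper bound.

For $m\ge0$ and $0<r\le1$, we construct an acyclic Gaussian network
$\mathcal G_m(r)$ with two properties.
\begin{enumerate}
\item[(a)] With standard Gaussian inputs and unit weights, every cut has value
at least $r$.
\item[(b)] For any variable $W$ at the source and any full-duplex operation
over $n$ slots that meets the power constraints, $I(W;Y^d)\le2^{-m}rn$.
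\end{enumerate}
Let $\mathcal G_0(r)$ be a Gaussian link of capacity $r$. For $m\ge1$, let
$\mathcal G_m(r)$ be the Gaussian ladder with
\[
k=2^{m+9},\qquad \Delta_j=2^j\ \ (1\le j\le k),\qquad L=2D,\qquad a=8r/k .
\]
Its source links have capacity $r$. The connection from listener $(i,j)$ is a
copy of $\mathcal G_{m-1}(f_j)$, where $f_j=r/(k\Delta_j)$.

The strength at listener $(i,j)$ is $8f_j\le1$. Its mutual information is
$\frac12\ln(1+8f_j)\ge2f_j\ge f_j+\dots+f_k$. So (a) follows from
Lemma~\ref{lem:cut}, since $\sum_jf_j\Delta_j=r$.

For (b), fix a hub $i$. Let $Y^{(l)}$ be the output at listener $(i,l)$, and
let $O_l$ be what its connection delivers. Given the listener outputs, the
$O_l$ are independent and each depends only on $Y^{(l)}$. They have densities,
because they are outputs of Gaussian links. By the induction hypothesis,
\[
I(Y^{(j)};T_{ij})\le\sum_{l\ge j}I(Y^{(l)};O_l)
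\le2^{1-m}n\sum_{l\ge j}f_l\le2^{2-m}f_jn .
\]
Apply Lemma~\ref{lem:rh} with $\beta=1/17$, and Lemma~\ref{lem:tel} with
$b=17a$:
\[
\sum_j(\Delta_j-\Delta_{j-1})I(X_i;T_{ij})
\le\frac{17an}2+\frac{2^{2-m}n}{16}\sum_j\Delta_jf_j
=\Big(\frac{68}k+\frac{2^{-m}}4\Big)rn\le2^{-m-1}rn .
\]
Since $L/(L-D+1)\le2$, Lemma~\ref{lem:avg} gives (b).

At every level of the recursion, the BC components run from hubs to listeners.
The links run from listeners or $s$ to hubs or $d$. These two sets of
components are thus valid half-duplex modes, and giving them equal time shows
that $U\ge r/2$. Hence $U/C_{\rm FD}\ge2^{m-1}$.

The number of nodes satisfies $N_0=2$ and $N_m\le2+L+LkN_{m-1}\le4^kN_{m-1}$.
So $\log_2N_m\le2^{m+11}$. Take the largest $m\ge0$ with
$2^{m+11}\le\log_2N$, and add isolated nodes. Then $2^{m-1}>2^{-13}\log_2N$.
If there is no such $m$, a single link meets the stated bound.
\end{proof}

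We have not optimized the constant $2^{-13}$, and we do not know the leading
constant for Gaussian networks. The constant in Theorem~\ref{th:coh} is also
open. Finally, (\ref{eq:main}) locates the capacity of an individual network
only within a factor of about $\ln N$. Since both ends of this range occur, a
substantially closer approximation must use more than $F$ and $U$.

\end{document}
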